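\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\lambda}

\title{A short proof of shape differentiability under functional variations
for a class of non-smooth PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

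\begin{abstract}
We give a short proof of a theorem of Betz: the solution of a Dirichlet problem
on $\{g<0\}$ with a monotone, non-differentiable nonlinearity is directionally
differentiable with respect to the shape function $g$. We write the state as a
product $ag$ and compare the state on $\{g+\la h<0\}$ with $a(g+\la h)$, which
satisfies the perturbed boundary condition exactly. One energy estimate and
Rellich's theorem then give the result. The proof needs no Hamiltonian
description of the boundaries, no uniform Schauder estimates and no
transformation of the PDE. It removes the earlier restrictions on the direction
$h$ and, after one more estimate, the restriction to dimension two. We also
derive directly the necessary condition for locally optimal shapes.
\end{abstract}

\noindent\textbf{Key words.} Shape derivative, non-smooth PDEs, functional
variational approach, level set functions.

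\smallskip
\noindent\textbf{AMS subject classifications.} 49Q10, 49Q12, 35J61, 49K20.

\section{Introduction}

In optimal design one minimizes a cost $\cJ(\Om,y_\Om)$ over subdomains $\Om$ of
a bounded hold-all domain $D\subset\R^2$, where the state $y_\Om$ solves a
boundary value problem in $\Om$; see \cite{hp,sz}. The functional variational
approach (FVA) \cite{mnt,tiba} describes the competing shapes as sublevel sets
$\Om_g:=\{x\in D: g(x)<0\}$ of functions in
\[
\cF:=\{g\in C^2(\bar D):\ |\nabla g|+|g|>0\text{ in }D,\quad
g>0\text{ on }\partial D,\quad \{g\le0\}\neq\emptyset\},
\]
and it perturbs a shape by replacing $g$ with $g+\la h$. We consider the state
equation
\begin{equation}\label{state}
-\Delta y+\beta(y)=f\quad\text{in }\Om_g,\qquad y=0\quad\text{on }\partial\Om_g,
\end{equation}
where $f\in L^p(D)$, $2<p<\infty$, and $\beta$ is monotone and locally Lipschitz
but only directionally differentiable. Let $\cS(g)=y_g$ be its solution,
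extended by zero. Betz \cite[Thms.\,3.18 and 3.20]{betz} showed that the limit
\begin{equation}\label{limit}
q=\lim_{\la\searrow0}\frac{\cS(g+\la h)-\cS(g)}{\la}
\end{equation}
exists in $L^r(D)$ for all $r<\infty$ and in $H^2(\omega)$ for all
$\omega\subset\subset\Om_g$, and that $q$ is the unique solution in
$W^{1,p}(\Om_g)$ of a non-smooth Dirichlet problem. The direction $h$ is assumed
there to belong to $\cF$ and to vanish somewhere on each component of
$\partial\Om_g$.

The \emph{aim of this paper} is a simpler proof of this result, which we obtain
for every $h\in C^2(\bar D)$ (Theorem \ref{thm:main}). The obstacle in
\eqref{limit} is that the two states vanish on different curves, so that their
difference is not an admissible test function. We therefore take a $W^{2,p}$
extension of $y_g|_{\Om_g}$ and write it as a product $ag$. The function
$a(g+\la h)$ vanishes on the perturbed boundary, and hence
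\[
v_\la=\frac{y_{g+\la h}-a\,(g+\la h)}{\la}\in H_0^1(\Om_{g+\la h}).
\]
Testing the state equation with $v_\la$ shows that $v_\la$ is bounded in
$H_0^1(D)$. By compactness, the quotients in \eqref{limit} accumulate at elements
of $ah+H_0^1(\Om_g)$. This identifies the boundary values of $q$, and its
differential equation is read off in the interior. The other main theorem of
\cite{betz}, a necessary condition for locally optimal shapes, follows in a few
lines from the coordinates that we use to construct $a$ (Theorem \ref{thm:nec}).

Let us compare this with earlier work, beginning with the FVA. The proof in
\cite{betz} takes place on $\Om_g\cap\Om_{g+\la h}$. It parametrizes the
boundaries by periodic Hamiltonian trajectories and differentiates these in
$\la$. It also needs $C^{1,\alpha}$ bounds for the perturbed states that are
uniform in $\la$, and the convergence of their gradients on a part of
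$\partial\Om_g$. The quotient is then estimated separately on the fixed and on
the moving part of the boundary of the common domain, inside that domain, and
outside it. All these steps are absent here, and we use no result of
\cite{betz}. The only state whose boundary regularity enters our estimates is the
unperturbed one. The solvability of the limit problem comes out of the proof.

The classical alternative is to pull the equation back to a fixed domain
\cite{hp,sz}; see \cite{dgc} for smooth semilinear equations. Closest to our
setting is the result of G\'omez-Castro \cite[Thm.\,2.1]{gc} on Lipschitz
nonlinearities. It concerns domains $(I+\la\theta)\Om$, right-hand sides in $H^1$
and convergence in $L^2$, with a limit equation that contains the ordinary
derivative $\beta'(y)$. We follow the same general scheme of an energy bound,
compactness and identification of the limit, which is also familiar from
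non-smooth control problems on a fixed domain \cite{ccmw}. To reach
\eqref{limit} by pulling back, however, one would have to construct
diffeomorphisms from $\Om_g$ onto $\Om_{g+\la h}$ and expand them in $\la$,
estimate the transformed coefficients, estimate the transported right-hand side
in $H^{-1}$, and differentiate a composition to undo the transformation. In our
proof the operator and the right-hand side stay as they are, and the comparison
function is affine in $\la$.

The product ansatz is borrowed from numerical analysis. It goes back to
Kantorovich \cite{kk} and underlies weighted spline methods \cite{hrw} and the
$\phi$-FEM of Duprez and Lozinski \cite{dl}. In their error analysis
\cite[Sec.\,3.4]{dl}, the latter authors extend the solution, divide it by the
level set function, and estimate the residual on a thin strip. Our contribution
is the observation that these devices, applied with $g+\la h$ in place of a
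discrete level set function, yield the shape derivative. The two elementary
lemmas involved are known, and we include their proofs.

\subsection*{Outline of the paper}
Section \ref{sec:pre} lists the textbook facts that we use and proves the two
lemmas. Section \ref{sec:dir} contains the energy estimate and the
differentiability theorem. The remaining sections are complements: Section
\ref{sec:nec} treats locally optimal shapes, and Section \ref{sec:dim} treats
dimensions $n\ge3$.

\subsection*{Notation}
We write $A\subset\subset B$ if $\bar A$ is a compact subset of $B$. The symbols
$\chi_A$, $\mu$ and $d_{\mathcal H}$ stand for the indicator function of $A$, the
Lebesgue measure and the Hausdorff distance. Functions in $H_0^1$ of an open set
are extended by zero, and $\|\cdot\|_r$ is the norm of $L^r(D)$. The letter $c$
denotes constants that do not depend on $\la$.

\section{Preliminaries}\label{sec:pre}

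We use the following standard facts, in which $U\subset\R^2$ is a bounded open
set of class $C^2$ and $2<p<\infty$.
\begin{itemize}
\item[(F1)] Every function in $W^{2,p}(U)$ has an extension in
$W^{2,p}(\R^2)\subset C^1(\R^2)$ \cite[Thms.\,7.25, 7.26]{gt}.
\item[(F2)] The space $H_0^1(U)$ contains every $u\in H^1(U)\cap C(\bar U)$ that
vanishes on $\partial U$, and every $u\in H^1(\R^2)$ that vanishes a.e.\ outside
$U$ \cite[Thm.\,9.17, Prop.\,9.18]{brezis}.
\item[(F3)] Let $u\in H_0^1(U)$. If $\Delta u\in L^p(U)$, then $u\in W^{2,p}(U)$
\cite[Thm.\,9.15]{gt}. If $\Delta u\in W^{-1,p}(U)$, then $u\in W^{1,p}(U)$
\cite[Thm.\,4.6]{simader}.
\item[(F4)] For bounded open sets $\omega\subset\subset\omega'$ and
$u\in W^{2,p}(\omega')$ one has \cite[Thm.\,9.11]{gt}
\[
\|u\|_{W^{2,p}(\omega)}\le c(\omega,\omega',p)
\big(\|\Delta u\|_{L^p(\omega')}+\|u\|_{L^p(\omega')}\big).
\]
\item[(F5)] The embedding $H_0^1(D)\hookrightarrow L^r(D)$ is compact for
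$1\le r<\infty$ \cite[Thm.\,7.22]{gt}.
\end{itemize}

We fix $g\in\cF$ and $h\in C^2(\bar D)$, and we abbreviate
\[
\Om:=\Om_g,\quad \Gamma:=\{g=0\},\quad g_\la:=g+\la h,\quad
\Om_\la:=\Om_{g_\la},\quad \kappa:=\|h\|_\infty .
\]
By the implicit function theorem, $\Om\subset\subset D$ is a non-empty open set
of class $C^2$. Its boundary is the null set $\Gamma$, and its outer normal is
$\nu=\nabla g/|\nabla g|$. Throughout, $\la>0$ is small. Then $g_\la\in\cF$,
because $\min_{\bar D}(|\nabla g|+|g|)>0$, $\min_{\partial D}g>0$ and
$\min_{\bar D}g<0$.

Near each point of $\Gamma$, the function $g$ can be taken as one of two
coordinates. By compactness, there are $\delta>0$, finitely many rectangles
$Q_i=I_i\times(-\delta,\delta)$, and $C^2$ diffeomorphisms $\Phi_i$ from
neighbourhoods of $\bar Q_i$ onto open subsets of $D$, such that
\begin{equation}\label{charts}
g(\Phi_i(s,t))=t,\qquad \{|g|<\delta\}=\bigcup_i\Phi_i(Q_i).
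\end{equation}
These charts do not depend on $\la$. We always assume that $\kappa\la<\delta$.

The first lemma is a Sobolev version of Hadamard's lemma. The argument is that of
\cite[Lem.\,3.1]{dl}, where the exponent is $2$.

\begin{lemma}[Division by the shape function]\label{lem:div}
If $u\in W^{2,p}(\R^2)$ vanishes on $\Gamma$, then $u=ag$ in $D$ for some
$a\in W^{1,p}(D)\cap C(\bar D)$.
\end{lemma}

\begin{proof}
On $\{|g|>\delta/2\}$ the quotient $u/g$ has the stated regularity, so it is
enough to consider one chart. The function $\psi:=\partial_t(u\circ\Phi_i)$
belongs to $W^{1,p}(Q_i)\cap C(\bar Q_i)$. Since $u(\Phi_i(s,0))=0$, we have
\[
\frac ug\big(\Phi_i(s,t)\big)=\int_0^1\psi(s,\theta t)\,d\theta\qquad(t\neq0).
\]
The right-hand side is continuous on all of $\bar Q_i$, so $u/g$ extends
continuously across $\Gamma$. By a change of variables, the $W^{1,p}(Q_i)$ norm
of $(s,t)\mapsto\psi(s,\theta t)$ is at most
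$\theta^{-1/p}\|\psi\|_{W^{1,p}(Q_i)}$. As $\theta^{-1/p}$ is integrable on
$(0,1)$, the right-hand side also belongs to $W^{1,p}(Q_i)$.
\end{proof}

\begin{lemma}[Poincar\'e's inequality on the added strip]\label{lem:strip}
For $1\le r\le2$ and all $\varphi\in H_0^1(\Om_\la)$,
\[
\|\varphi\|_{L^r(\Om_\la\setminus\Om)}\le c\,\la\,\|\nabla\varphi\|_r .
\]
\end{lemma}

\begin{proof}
By density we may take $\varphi\in C_c^\infty(\Om_\la)$. Since
$\Om_\la\subset\{g<\kappa\la\}$, the function $\varphi_i:=\varphi\circ\Phi_i$
vanishes at $t=\kappa\la$. The fundamental theorem of calculus and H\"older's
inequality give
\[
\int_0^{\kappa\la}|\varphi_i(s,t)|^r\,dt
\le(\kappa\la)^r\int_0^{\kappa\la}|\partial_t\varphi_i(s,t)|^r\,dt .
\]
Integrate over $s\in I_i$, sum over $i$, and use
$\Om_\la\setminus\Om\subset\{0\le g<\kappa\la\}$.
\end{proof}

\section{The Dirichlet problem}\label{sec:dir}

The hypotheses on the data are those of \cite{betz}.

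\begin{assumption}\label{ass}
We have $f\in L^p(D)$ with $2<p<\infty$. The function $\beta:\R\to\R$ is
non-decreasing and locally Lipschitz, and
$\beta'(s;d):=\lim_{\tau\searrow0}(\beta(s+\tau d)-\beta(s))/\tau$ exists for all
$s,d\in\R$.
\end{assumption}

We first recall why the states exist and are uniformly bounded.

\begin{lemma}\label{lem:state}
Problem \eqref{state} has a unique solution
$y_g\in H_0^1(\Om_g)\cap W^{2,p}(\Om_g)$, and $|y_g|\le M$ with $M$ independent
of $g\in\cF$.
\end{lemma}

\begin{proof}
Extend $f$ by zero to a ball $B\supset D$, and let $\zeta\in H_0^1(B)$ solve
$-\Delta\zeta=|f-\beta(0)|$. Then $\zeta\ge0$, and $M:=\sup\zeta$ is finite by
(F3) and (F1). Let $\tilde\beta$ be the restriction of $\beta$ to $[-M-1,M+1]$,
extended continuously by constants. Minimizing the associated convex energy gives
a solution $y\in H_0^1(\Om_g)$ of $-\Delta y+\tilde\beta(y)=f$, and
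$y\in W^{2,p}(\Om_g)$ by (F3). On $\{y>\zeta\}$ we have
$-\Delta(y-\zeta)\le\beta(0)-\tilde\beta(y)\le0$, so testing with
$(y-\zeta)^+\in H_0^1(\Om_g)$ yields $y\le\zeta$. In the same way $y\ge-\zeta$.
Hence $y$ solves \eqref{state}. Uniqueness follows from the monotonicity of
$\beta$.
\end{proof}

Replacing $\beta$ by $\tilde\beta$ changes neither the states nor
$\beta'(y_g;\cdot)$. We therefore assume from now on that $\beta$ is globally
Lipschitz, with constant $L$. Note that $\beta'(s;\cdot)$ is non-decreasing and
that $|\beta'(s;d)|\le L|d|$.

\begin{definition}
The control-to-state map is $\cS:\cF\to H_0^1(D)$, $\cS(g):=y_g$. We abbreviate
$y:=\cS(g)$, $y_\la:=\cS(g_\la)$ and $q_\la:=(y_\la-y)/\la$.
\end{definition}

\subsection{A stability estimate for $\cS$}

Let $Y\in W^{2,p}(\R^2)$ be an extension of $y|_\Om$. By Lemma \ref{lem:div},
\[
Y=ag\quad\text{in }D,\qquad a\in W^{1,p}(D)\cap C(\bar D).
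\]
In particular $y=a\min(g,0)$ in $D$. The function $ag_\la$ vanishes on
$\partial\Om_\la$, so (F2) gives
\[
v_\la:=\frac{y_\la-a\min(g_\la,0)}{\la}\in H_0^1(\Om_\la).
\]
The difference quotient thus splits, in the whole of $D$, as
\begin{equation}\label{split}
q_\la=v_\la+a\,\frac{\min(g+\la h,0)-\min(g,0)}{\la}.
\end{equation}
The last term is explicit, so only $v_\la$ has to be estimated.

\begin{proposition}\label{prop:energy}
The functions $v_\la$ are bounded in $H_0^1(D)$ as $\la\searrow0$.
\end{proposition}

\begin{proof}
The residual $\rho:=f+\Delta Y-\beta(Y)\in L^p(D)$ does not depend on $\la$ and
vanishes a.e.\ in $\Om$. In $\Om_\la$ we have $y_\la=Y+\la ah+\la v_\la$. We
insert this into the weak form of the equation for $y_\la$ and divide by $\la$.
For all $\varphi\in H_0^1(\Om_\la)$ we obtain
\begin{equation}\label{weak}
\begin{aligned}
&\int_{\Om_\la}\nabla v_\la\cdot\nabla\varphi
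+\int_{\Om_\la}\frac{\beta(Y+\la ah+\la v_\la)-\beta(Y+\la ah)}{\la}\,\varphi\\
&\qquad=-\int_{\Om_\la}\nabla(ah)\cdot\nabla\varphi
-\int_{\Om_\la}\frac{\beta(Y+\la ah)-\beta(Y)}{\la}\,\varphi
+\frac1\la\int_{\Om_\la\setminus\Om}\rho\,\varphi .
\end{aligned}
\end{equation}
Take $\varphi=v_\la$. The second integral on the left is non-negative because
$\beta$ is monotone. Hence
\[
\|\nabla v_\la\|_2^2\le\|\nabla(ah)\|_2\|\nabla v_\la\|_2
+L\|ah\|_2\|v_\la\|_2
+\frac{\|\rho\|_2}{\la}\|v_\la\|_{L^2(\Om_\la\setminus\Om)}
\le c\,\|\nabla v_\la\|_2 ,
\]
by Poincar\'e's inequality in $H_0^1(D)$ and Lemma \ref{lem:strip}.
\end{proof}

\subsection{Directional differentiability of $\cS$}

\subsubsection*{The limit problem}
The derivative will be characterized by
\begin{equation}\label{lin}
-\Delta q+\beta'(y;q)=0\quad\text{in }\Om,\qquad
q=\frac{\partial_\nu y}{|\nabla g|}\,h\quad\text{on }\Gamma,
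\end{equation}
where derivatives of $y$ on $\Gamma$ are taken from inside $\Om$. Since $Y=ag$
with $a$ continuous and $g=0$ on $\Gamma$, we have
\begin{equation}\label{grad}
\nabla y=a\nabla g\quad\text{on }\Gamma .
\end{equation}
So the boundary condition in \eqref{lin} says that $q-ah\in H_0^1(\Om)$.

\begin{remark}[The vector field $W$]\label{rem:W}
In \cite[(3.25)--(3.26)]{betz} the boundary condition is written as
$q+\nabla y\cdot W=0$. Let us check that it is the same condition. On a component
of $\Gamma$ that contains a zero $x_0$ of $h$, the field $W$ is defined by
$W(z(t))=w(t)$ over one period of $z$, where
\[
z'=\nabla g(z)^\perp,\quad z(0)=x_0,\qquad w'=\xi^\perp,\quad w(0)=0 .
\]
Here $\xi:=\nabla^2g(z)w+\nabla h(z)$ and $(\xi_1,\xi_2)^\perp:=(-\xi_2,\xi_1)$.
The function $\nabla g(z)\cdot w+h(z)$ vanishes at $t=0$, and its derivative is
$\xi\cdot\nabla g(z)^\perp+\nabla g(z)\cdot\xi^\perp=0$. Thus
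$\nabla g\cdot W=-h$, and \eqref{grad} gives $-\nabla y\cdot W=ah$. The field $W$
plays no other role in this paper.
\end{remark}

\subsubsection*{Convergence of the difference quotient}
By Remark \ref{rem:W}, the following theorem contains
\cite[Prop.\,3.11, Thms.\,3.18 and 3.20]{betz}.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $g\in\cF$ and $h\in C^2(\bar D)$. Then
\eqref{lin} has a unique weak solution $q\in H^1(\Om_g)$, and
$q\in W^{1,p}(\Om_g)$. If $q$ is extended by zero, then
\[
\frac{\cS(g+\la h)-\cS(g)}{\la}\to q\qquad\text{as }\la\searrow0
\]
in $L^r(D)$ for every $r\in[1,\infty)$, and in $W^{2,p}(\omega)$, hence in
$H^2(\omega)$, for every open set $\omega\subset\subset\Om_g$.
\end{theorem}

\begin{proof}
The difference of two weak solutions of \eqref{lin} lies in $H_0^1(\Om)$. Testing
with it and using the monotonicity of $\beta'(y;\cdot)$ shows that it is zero. It
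therefore suffices to prove that every sequence $\la\searrow0$ has a subsequence
along which $q_\la$ converges, in the stated norms, to a solution of \eqref{lin}
in $W^{1,p}(\Om)$.

(i) \emph{Convergence in $L^r(D)$ and the boundary condition.} By Proposition
\ref{prop:energy} and (F5), along a subsequence $v_\la\to v$ weakly in
$H_0^1(D)$, strongly in every $L^r(D)$ with $r<\infty$, and a.e. At a point where
$g>0$ we have $v_\la=0$ for small $\la$. So $v=0$ a.e.\ outside $\Om$, and
$v\in H_0^1(\Om)$ by (F2). The last term in \eqref{split} is bounded in modulus
by $|ah|$, and at each point off $\Gamma$ it equals $ah\chi_\Om$ for small $\la$.
By dominated convergence,
\[
q_\la\to q:=v+ah\chi_\Om\qquad\text{in }L^r(D),\quad1\le r<\infty .
\]
This function vanishes a.e.\ outside $\Om$ and satisfies the boundary condition
in \eqref{lin}.

(ii) \emph{The nonlinear term.} Put $b_\la:=(\beta(y_\la)-\beta(y))/\la$. Since
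$y_\la=y+\la q_\la$,
\[
|b_\la-\beta'(y;q)|\le L|q_\la-q|
+\Big|\frac{\beta(y+\la q)-\beta(y)}{\la}-\beta'(y;q)\Big| .
\]
The last term tends to zero pointwise and is at most $2L|q|$. Hence
$b_\la\to\beta'(y;q)$ in $L^p(D)$.

(iii) \emph{Interior convergence and the equation.} Let
$\omega\subset\subset\omega'\subset\subset\Om$ be open. For small $\la$ we have
$\omega'\subset\Om_\la$, and subtracting the two state equations gives
$\Delta q_\la=b_\la$ in $\omega'$. By (i), (ii) and (F4), the subsequence
$(q_\la)$ is Cauchy in $W^{2,p}(\omega)$. So it converges to $q$ in that space,
and $\Delta q=\beta'(y;q)$ in $\omega$. As $\omega$ is arbitrary, $q$ solves
\eqref{lin}. Finally, $\Delta v=\beta'(y;q)-\Delta(ah)\in W^{-1,p}(\Om)$. By
(F3), $v$ belongs to $W^{1,p}(\Om)$, and so does $q$.
\end{proof}

\section{Necessary optimality conditions for locally optimal shapes}
\label{sec:nec}

Let $E\subset\subset D$ be a non-empty domain, and let $\cO_E$ be the family of
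connected open sets $U$ of class $C^2$ with $E\subset\subset U\subset\subset D$.
Given a shape functional $\cJ$, put $j(g):=\cJ(\Om_g,y_g)$. Following
\cite{betz}, we call $\Om\in\cO_E$ \emph{locally optimal} if there is $R>0$ such
that
\[
\cJ(\Om,y_\Om)\le\cJ(U,y_U)\qquad\text{for all }U\in\cO_E\text{ with }
d_{\mathcal H}(\partial\Om,\partial U)\le R .
\]
The next result is \cite[Thm.\,5.1]{betz}, again without the restrictions on $h$.

\begin{theorem}\label{thm:nec}
Let $g\in\cF$ be such that $\Om_g\in\cO_E$ is locally optimal, and let
$h\in C^2(\bar D)$. Then $j(g+\la h)\ge j(g)$ for all small $\la>0$. In
particular, $j'(g;h)\ge0$ whenever this directional derivative exists.
\end{theorem}

\begin{proof}
It suffices to show that $d_{\mathcal H}(\Gamma,\partial\Om_\la)\le c\la$ and
$\Om_\la\in\cO_E$ for small $\la$. In the charts \eqref{charts}, all the
functions
\[
t\mapsto g_\la(\Phi_i(s,t))=t+\la h(\Phi_i(s,t))
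\]
are strictly increasing once $\la$ is small, and each has a zero in
$[-\kappa\la,\kappa\la]$. The curves $t\mapsto\Phi_i(s,t)$ are uniformly
Lipschitz, meet $\Gamma$ at $t=0$, and cover both $\Gamma$ and
$\partial\Om_\la\subset\{|g|\le\kappa\la\}$. This gives the bound on the
distance.

Since $\Om$ is open and connected, its compact subset
$\bar E\cup\{g\le-\delta/2\}$ lies in a connected compact set $K\subset\Om$. For
small $\la$ we have $K\subset\Om_\la$, and thus $E\subset\subset\Om_\la$. Every
point of $\Om_\la\setminus K$ has the form $\Phi_i(s,t)$ with $t>-\delta/2$.
Decreasing $t$ to $-\delta/2$ decreases $g_\la$, and so joins this point to $K$
within $\Om_\la$. Hence $\Om_\la$ is connected. As $g_\la\in\cF$, it belongs to
$\cO_E$.
\end{proof}

\section{The FVA in higher dimensions}\label{sec:dim}

Since our proofs do not use periodic orbits, they are not tied to the plane.

\begin{proposition}
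Theorems \ref{thm:main} and \ref{thm:nec} remain true for $D\subset\R^n$,
$n\ge3$, if $n<p<\infty$.
\end{proposition}

\begin{proof}
Facts (F1)--(F4) hold for $p>n$, and in \eqref{charts} the $I_i$ become cubes in
$\R^{n-1}$. The only step affected is the use of (F5) in part (i) of the proof of
Theorem \ref{thm:main}. As (F5) still holds for $r=2$, it is enough to show that
$\|v_\la\|_\infty\le c$.

We use Stampacchia's truncation method. For $k\ge0$ let
$m(k):=\mu(\{|v_\la|>k\})$, and take
$\varphi=\operatorname{sign}(v_\la)(|v_\la|-k)^+$ in \eqref{weak}. The second
integral on the left is again non-negative. The functions $\nabla(ah)$, $ah$ and
$\rho$ lie in $L^p(D)$. So H\"older's inequality, Poincar\'e's inequality and
Lemma \ref{lem:strip}, with the exponent $p'=p/(p-1)$, give
\[
\|\nabla\varphi\|_2^2\le c\,\|\nabla\varphi\|_{p'}
\le c\,m(k)^{1/2-1/p}\,\|\nabla\varphi\|_2 .
\]
Put $\alpha:=2n/(n-2)$ and $\gamma:=\alpha(1/2-1/p)$, so that $\gamma>1$.
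Sobolev's inequality yields
\[
m(l)\le c\,(l-k)^{-\alpha}\,m(k)^\gamma\qquad\text{for }l>k\ge0 .
\]
A non-negative, non-increasing function with this property vanishes at
$k_0=2^{\gamma/(\gamma-1)}\big(c\,m(0)^{\gamma-1}\big)^{1/\alpha}$
\cite[Ch.\,II, Lem.\,B.1]{ks}. Since $m(0)\le\mu(D)$, this is the required
bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{betz}
L.~Betz.
A novel way of computing the shape derivative for a class of non-smooth PDEs and
its impact on deriving necessary conditions for locally optimal shapes.
arXiv:2511.16127, 2025.

\bibitem{brezis}
H.~Brezis.
\emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}.
Springer, New York, 2011.

\bibitem{ccmw}
C.~Christof, C.~Clason, C.~Meyer, and S.~Walther.
Optimal control of a non-smooth semilinear elliptic equation.
\emph{Math. Control Relat. Fields}, 8(1):247--276, 2018.

\bibitem{dgc}
J.~I. D\'iaz and D.~G\'omez-Castro.
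An application of shape differentiation to the effectiveness of a steady state
reaction-diffusion problem arising in chemical engineering.
\emph{Electron. J. Differential Equations}, Conference 22:31--45, 2015.

\bibitem{dl}
M.~Duprez and A.~Lozinski.
$\phi$-FEM: a finite element method on domains defined by level-sets.
\emph{SIAM J. Numer. Anal.}, 58(2):1008--1028, 2020. arXiv:1903.03703.

\bibitem{gt}
D.~Gilbarg and N.~S. Trudinger.
\emph{Elliptic Partial Differential Equations of Second Order}.
Springer, Berlin, 2001.

\bibitem{gc}
D.~G\'omez-Castro.
Shape differentiation of steady-state reaction-diffusion problems arising in
chemical engineering with non-smooth kinetics with dead core.
\emph{Electron. J. Differential Equations}, 2017(221):1--11, 2017.
arXiv:1708.01041.

\bibitem{hp}
A.~Henrot and M.~Pierre.
\emph{Shape Variation and Optimization. A Geometrical Analysis}.
European Mathematical Society, 2018.

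\bibitem{hrw}
K.~H\"ollig, U.~Reif, and J.~Wipper.
Weighted extended B-spline approximation of Dirichlet problems.
\emph{SIAM J. Numer. Anal.}, 39(2):442--462, 2001.

\bibitem{kk}
L.~V. Kantorovich and V.~I. Krylov.
\emph{Approximate Methods of Higher Analysis}.
Noordhoff, Groningen, 1958.

\bibitem{ks}
D.~Kinderlehrer and G.~Stampacchia.
\emph{An Introduction to Variational Inequalities and Their Applications}.
Academic Press, New York, 1980.

\bibitem{mnt}
R.~M\"akinen, P.~Neittaanm\"aki, and D.~Tiba.
On a fixed domain approach for a shape optimization problem.
In \emph{Computational and Applied Mathematics II: Differential Equations},
pages 317--326. North-Holland, Amsterdam, 1992.

\bibitem{simader}
C.~G. Simader.
\emph{On Dirichlet's Boundary Value Problem}.
Lecture Notes in Mathematics 268. Springer, Berlin, 1972.

\bibitem{sz}
J.~Soko{\l}owski and J.-P. Zol\'esio.
\emph{Introduction to Shape Optimization. Shape Sensitivity Analysis}.
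Springer, Berlin, 1992.

\bibitem{tiba}
D.~Tiba.
A penalization approach in shape optimization.
\emph{Atti Accad. Pelorit. Pericol. Cl. Sci. Fis. Mat. Nat.}, 96(1), 2018.

\end{thebibliography}
\end{document}
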